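\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mcsq}{m_{\mathrm{csq}}}
\newcommand{\mball}{m_{\mathrm{ball}}}
\newcommand{\dsq}{d_{\mathrm{SQ}}}
\newcommand{\drho}{d_{\rho}}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Combinatorial Dimensions\\ for Interactive Estimation with Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

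\begin{abstract}
In the statistical-query setting of interactive estimation, the dissimilarity dimension and the strong SQ dimension determine sample complexity up to a polynomial. We ask how small the degree of this polynomial can be made by choosing a better dimension. For monotone dimensions whose value is witnessed by polynomially many hypotheses, the answer is exactly $3$, and a spectral variant of the dissimilarity dimension attains it. The strong SQ dimension has degree exactly $4$, and the dissimilarity dimension exactly $5$. If witnesses of size about $\exp(d^\gamma)$ are allowed, the optimal degree is $\max\{2,3-3\gamma\}$. Behind these limits is a local-to-global theorem: if every $K$ hypotheses of a class can be learned with $n$ arbitrary correlation queries, where $K\ge\mathrm{poly}(n)$, then the whole class can be learned with $\tilde O(n^2+(n/\ln K)^3)$ queries taken from the class itself. We construct classes showing that both terms are necessary.
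\end{abstract}

\section{Introduction}

We study how precisely a combinatorial dimension can predict sample complexity in the \emph{interactive estimation} model of Brukhim, Dud\'ik, Pacchiano and Schapire~\cite{BDPS}. We focus on its statistical query (SQ) setting. There, a learner proposes hypotheses from a known class and sees a noisy estimate of the accuracy of each one, until it can name a hypothesis close to the target.

This is the part of the model where a sharp characterization seems most plausible. For structured bandits, no dimension with finite witnesses characterizes learnability at all~\cite{BPDS}. For SQ, the \emph{dissimilarity dimension} $d$ gives bounds on both sides~\cite{BDPS}: an upper bound of order $d^{5/2}$ times a log-covering number, and, for small error, a lower bound of order $d^{1/3}$. The gap could be due to the analysis, to this particular dimension, or to the use of a combinatorial dimension in the first place. We determine how much is due to each.

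Any dimension can be rescaled so that its value $d$ is itself a lower bound on the sample complexity $m$. We call the least $\kappa$ for which $m\lesssim d^\kappa$ holds on all classes its \emph{exponent}. Table~\ref{tab} lists our results in these terms.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Dimension $d$ & Bounds for every class & Exponent\\
\midrule
Dissimilarity dimension \cite{BDPS} & $d^{1/2}\lesssim m\lesssim d^{5/2}$ & $5$\\
Strong SQ dimension \cite{Szo} & $d\lesssim m\lesssim d^{4}$ & $4$\\
Best monotone dimension with polynomial-size witnesses & $d\lesssim m\lesssim d^{3}$ & $3$\\
Best monotone dimension & $d\lesssim m\lesssim d^{2}$ & $2$\\
\bottomrule
\end{tabular}
\caption{All four exponents are exact. The error is a fixed constant, which may differ by a constant factor between the two sides. Logarithmic factors are omitted.}
\label{tab}
\end{table}

Our contributions are the following:
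\begin{itemize}
\item \textbf{A barrier for all dimensions.} We construct a class that needs $\tilde\Omega(r^3)$ queries, although each of its subclasses of polynomial size lies inside a class that needs only $\tilde O(r)$. So no monotone dimension with polynomial-size witnesses has exponent below $3$. For dimensions defined through pairwise correlations, this remains true when the learner may ask arbitrary correlational queries.
\item \textbf{A matching local-to-global theorem.} We bound the complexity of a class by that of its $K$-element subclasses. This gives the optimal exponent for witnesses of every size from polynomial upward.
\item \textbf{Explicit dimensions.} We give a simple dimension of exponent $3$. We also replace the cube-root lower bounds of~\cite{BDPS} by bounds with the optimal powers, which leads to the exponents $4$ and $5$.
\end{itemize}

\textbf{Related work.\;\;}
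The SQ model is due to Kearns~\cite{Kea}. Under a fixed distribution, weak learning was characterized up to polynomials by Blum et al.~\cite{BFJ}, and strong learning by Simon~\cite{Sim}, Sz\"or\'enyi~\cite{Szo} and Feldman~\cite{Fel12}, among others. Eigenvalues of correlation matrices appear in the work of Simon and in the lower bounds of Yang~\cite{Yan}, who also considered stochastic responses. Our spectral dimension is a variant of their parameters. Our contribution is its cubic guarantee with queries from the class, and the optimality of that guarantee. Feldman~\cite{Fel17} later gave a characterization that captures the necessary tolerance of adversarially answered queries. His parameter optimizes over all bounded queries rather than pairwise correlations, and our barrier does not apply in his model.

Earlier impossibility results for dimensions are qualitative: they exhibit tasks for which no dimension characterizes learnability~\cite{BHM,LB,BPDS}. The closest is that of Brukhim et al.~\cite{BPDS}, who make a bandit class easy by planting an informative action outside the witness of its dimension. We follow the same plan of placing a witness in an easy class, and our notion of witness is a quantitative form of those in~\cite{BHM,LB}. In the SQ setting, however, a planted query carries limited information and is itself a possible target. Polynomial characterizations therefore exist, and the problem is to find their best degree. We are not aware of an earlier determination of this degree.

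\section{Setting}\label{sec:setting}

A \emph{class} is a finite set $\cH$ of functions from a domain to $\{\pm1\}$, together with a known distribution $D$ on the domain. None of our general bounds depends on $|\cH|$. Inner products and norms are those of $L_2(D)$, and the \emph{Gram matrix} of $\cH$ has entries $\ip{h}{h'}$.

A target $h^*\in\cH$ is hidden from the learner. In step $t$ the learner submits a query $q_t$ and receives a fresh reward $y_t\in\{\pm1\}$ with mean $\ip{q_t}{h^*}$. For a Boolean query, this is the value of $q_th^*$ at a random point. It is the least informative reward allowed in~\cite{BDPS}, since any reward in $[-1,1]$ can be randomly rounded to $\pm1$. An output $\hat h$ is \emph{correct} at error $\epsilon$ if $\ip{\hat h}{h^*}\ge1-\epsilon$.

The sample complexity is the least number of queries with which a randomized learner is correct with probability at least $2/3$ for every target. We use three versions:
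\begin{itemize}
\item $m(\cH,\epsilon)$: the queries and the output belong to $\cH$. This is the model of~\cite[Example~3]{BDPS}.
\item $\mcsq(\cH,\epsilon)$: the queries are arbitrary Boolean functions, and the output belongs to $\cH$.
\item $\mball(\cH,\epsilon)$: the queries and the output are arbitrary vectors in the unit ball of $L_2(D)$.
\end{itemize}
Thus $\mball\le\mcsq\le m$. Both $m$ and $\mball$ depend only on the Gram matrix. Enlarging the class cannot decrease $\mball$, but it can decrease $m$, because it supplies new queries.

\begin{definition}[Dimension, exponent, locality]\label{def:dim}
Fix $\epsilon\in(0,1/80]$. A \emph{dimension} is a map $\dim$ from classes to $[0,\infty)$ such that $\dim(\cH')\le\dim(\cH)$ whenever $\cH'\subseteq\cH$, and $\dim(\cH)=O(m(\cH,\epsilon)+1)$. Its \emph{exponent} is the infimum of all $\kappa$ for which
\[
m(\cH,40\epsilon)=O\bigl((\dim(\cH)+1)^\kappa\bigr).
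\]
It is \emph{$\gamma$-local} if every $\cH$ has a subclass with the same dimension and with at most $\exp(O(d^\gamma\ln d))$ members, where $d=\dim(\cH)+2$. Such a subclass is a \emph{witness}. The implied constants must not depend on $\cH$.
\end{definition}

In particular, $0$-local means that witnesses have polynomial size. The factor $40$ matters only for our upper bounds. Our barriers hold for any two errors in $[0,1/2]$ in place of $\epsilon$ and $40\epsilon$.

\begin{example}[Dissimilarity dimension \cite{BDPS}]
In the SQ setting, $\drho(\cH,\epsilon)$ is the largest $d$ for which there are $h_1,\dots,h_d\in\cH$ and $c\le1-\epsilon$ with $|\ip{h_i}{h_j}-c|\le\epsilon/\sqrt d$ for all $i<j$.
\end{example}

\begin{example}[Strong SQ dimension \cite{Szo}]
$\dsq(\cH,\epsilon)$ is the largest $d$ for which there are $h_1,\dots,h_d\in\cH$ whose correlations $\ip{h_i}{h_j}$, $i<j$, have absolute value at most $1-\epsilon$ and lie in an interval of length $1/d$.
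\end{example}

By Theorem~\ref{thm:old} below, $\sqrt{\drho(\cdot,3\epsilon)}$ and $\dsq(\cdot,3\epsilon)$ are $0$-local dimensions.

For a distribution on $\cH$ we write $\mu=\E h$ for its mean and $\Sigma=\E(h-\mu)(h-\mu)^\top$ for its covariance, an operator on the span of $\cH$. Note that $\tr\Sigma=1-\norm\mu^2$. For a posterior distribution, this is also the expected error $1-\ip{\hat h}{h^*}$ of a fresh draw $\hat h$ from the posterior. We write $\norm\Sigma$ for the operator norm.

\section{Lower bounds}\label{sec:lower}

A dimension must be small on every subclass of an easy class. To defeat it, we look for a hard class all of whose potential witnesses lie inside easy classes.

\begin{theorem}[Hard classes with easy witnesses]\label{thm:hard}
For every sufficiently large integer $r$:
\begin{enumerate}
\item[(a)] There is a class $\cH$ with $m(\cH,1/2)=\Omega(r^3/\ln^2r)$ such that, for every $K$, each subclass of size at most $K$ is contained in a class $\cH^+$ with $m(\cH^+,0)=O(r\ln r\ln(rK))$.
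\item[(b)] There is a class $\cH$ with $m(\cH,1/2)=\Omega(r^2)$ that is contained in a class $\cH^+$ with $m(\cH^+,0)=O(r\ln^3r)$.
\end{enumerate}
In each case, the lower bound also holds for $\mcsq$ on some class with the same Gram matrix as $\cH$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and we outline part (a) here. Hypotheses are indexed by binary strings of length $r$. The correlation of two of them grows by about $1/r$ with each symbol of their common prefix, as in the LeadingOnes problem of black-box optimization~\cite{DJW}. The learner must in effect find the $r$ symbols in order, paying about $r^2$ queries for each.

We realize this Gram matrix by Gaussian halfspaces. For each prefix, two more halfspaces then test for that prefix with signal $1/\sqrt r$, so at cost about $r$. A subclass of size $K$ has at most $rK$ prefixes, and we add the halfspaces for these only. The added halfspaces are built so that, as targets, they respond to prefix tests like nodes of the same tree. A balanced search with $O(\ln(rK))$ tests then finds any target in the enlarged class.

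\section{Algorithms and upper bounds}\label{sec:upper}

We next show that the two examples of Theorem~\ref{thm:hard} are extremal.

\begin{theorem}[Local to global]\label{thm:ltg}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/80]$, and let $n\ge2$ and $K\ge(n/\epsilon)^C$ be integers. If $\mball(\cH',\epsilon)\le n$ for every $\cH'\subseteq\cH$ with $|\cH'|\le K$, then
\[
m(\cH,40\epsilon)\le\frac{C\ln^7(n/\epsilon)}{\epsilon^6}\left(n^2+\Bigl(\frac{n}{\ln K}\Bigr)^3\right).
\]
\end{theorem}

For fixed $\epsilon$, the bound is tight up to powers of $\ln n$ for all these $n$ and $K$. To see this, take $r$ of order $n/(\ln n\ln K)$ in Theorem~\ref{thm:hard}(a), and of order $n/\ln^3n$ in Theorem~\ref{thm:hard}(b).

\begin{algorithm}[h]
\caption{Posterior Sampling with Batches}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prior on $\cH$, number of levels $L$, batch size $t_0$, threshold $\lambda$.
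\FOR{$i=0,\dots,L$}
\STATE If $i\ge1$, let $\nu(i)$ be the largest power of two dividing $i$. Draw $t_0\nu(i)$ hypotheses independently from the current posterior, query each once, and then update the posterior.
\WHILE{the posterior covariance satisfies $\norm\Sigma>\lambda/2$}
\STATE Query one draw from the posterior, and update the posterior.
\ENDWHILE
\STATE Let $U_i$ be the history so far, and $\mu_i$ the posterior mean.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the minimax theorem it suffices to learn under an arbitrary prior. For this we use Algorithm~\ref{alg}, a form of Thompson sampling~\cite{Tho}. Two lemmas describe its progress. The first is a discrete analogue of the covariance calculation in stochastic localization~\cite{Eld}.

\begin{lemma}[Large eigenvalues are rare]\label{lem:eig}
Under any prior and any querying strategy, the expected number of steps in which $\norm\Sigma>\lambda$ and the query is a fresh draw from the current posterior is at most $\lambda^{-3}$.
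\end{lemma}

The second says that queries from the class also estimate correlations with vectors outside it.

\begin{lemma}[Batches]\label{lem:batch}
Draw $h^*,h_1,\dots,h_t$ independently from a prior, where $t\ge3$, and query each $h_j$ once. Let $\mu'$ be the resulting posterior mean. Then every fixed $q$ in the unit ball satisfies
$\E\ip{q}{h^*-\mu'}^4=O(\ln^2t/t)$.
\end{lemma}

The proof of Theorem~\ref{thm:ltg} (Appendix~\ref{app:upper}) turns a failure of Algorithm~\ref{alg} into a small hard subclass. The possible histories $U_0,\dots,U_L$ form a tree. We keep polynomially many random children of each node, as in sparse sampling~\cite{KMN}, which leaves at most $K$ targets. The while loop makes each level of this tree slow to cross. The batches ensure that queries reveal almost nothing about deeper levels. Both properties are moment bounds, so they survive the sampling, and together they force any learner to pay for the levels one by one.

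Combining the two theorems gives our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}[Optimal exponents]\label{thm:main}
Every dimension has exponent at least $2$. For each $\gamma\in[0,1]$, the smallest exponent of a $\gamma$-local dimension is
\[
\max\{2,\;3-3\gamma\}.
\]
The same holds with $\mcsq$ in place of $m$ in Definition~\ref{def:dim}, among dimensions that depend only on the Gram matrix.
\end{theorem}

\section{Explicit dimensions}\label{sec:explicit}

\subsection{A dimension with the optimal exponent}

The optimal dimensions in the proof of Theorem~\ref{thm:main} are defined through the sample complexity of subclasses. For polynomial-size witnesses there is a direct definition. It replaces the entrywise condition in the dissimilarity dimension by a spectral one.

\begin{definition}[Spectral dimension]\label{def:sp}
$\dsp(\cH,\epsilon)$ is the largest $d$ for which there are $h_1,\dots,h_d\in\cH$, not necessarily distinct, such that
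\[
\Bigl\|\frac1d\sum_ih_i\Bigr\|^2\le1-\epsilon,
\qquad\text{and}\qquad
\Bigl\|\sum_ia_ih_i\Bigr\|^2\le4\sum_ia_i^2\quad\text{whenever }\sum_ia_i=0.
\]
It is $0$ if there is no such sequence.
\end{definition}

The two conditions say that the uniform distribution on the sequence has $\tr\Sigma\ge\epsilon$ and $\norm\Sigma\le4/d$. In particular, $d$ is finite for a finite class.

\begin{theorem}\label{thm:sp}
Let $\epsilon\in(0,1/80]$ and $d=\dsp(\cH,4\epsilon)$. Then $m(\cH,40\epsilon)\le8\max\{d+1,\lceil\epsilon^{-2}\rceil\}^3$. If $d\ge16/\epsilon^2$, then also $\mball(\cH,\epsilon)\ge\epsilon d/30$.
\end{theorem}

So $\dsp(\cdot,4\epsilon)$ is a dimension with witnesses of size at most $d$. Its exponent is $3$, which is optimal by Theorem~\ref{thm:main}.

\subsection{Comparison with the dissimilarity and strong SQ dimensions}

\begin{theorem}\label{thm:old}
Let $\epsilon\in(0,1/80]$, and write $\dsq=\dsq(\cH,3\epsilon)$ and $\drho=\drho(\cH,3\epsilon)$.
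\begin{enumerate}
\item[(a)] If $\dsq\ge4$, then $\mcsq(\cH,\epsilon)\ge\dsq/360$. If $\drho\ge10$, then $\mcsq(\cH,\epsilon)\ge\min\{\drho,\sqrt{\drho}/\epsilon\}/960$.
\item[(b)] For fixed $\epsilon$ and all large $r$, some class has $\dsq=\Omega(r)$, $\drho=\Omega(r^2)$ and $m(\cH,0)=O(r\ln^3r)$.
\item[(c)] The exponent of $\dsq$ is $4$, and the exponent of $\sqrt{\drho}$ is $5$.
\end{enumerate}
\end{theorem}

Up to a constant change of scale, part (a) improves the bounds $\dsq^{1/3}/12$ and $\drho^{1/3}/12$ of~\cite[Theorem~9 and Corollary~10]{BDPS}. The second of these assumes $\epsilon\le1/(2\sqrt{\drho})$, and in that range our bound is linear in $\drho$. Part (b) shows that, for fixed $\epsilon$, the powers in (a) cannot be raised. The upper bounds in (c) come from the consistent-learner argument of~\cite{Szo,BDPS}, which we recall for completeness. Both theorems of this section are proved in Appendix~\ref{app:explicit}.

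\section{Conclusion}

In the SQ setting, the best possible analysis of the dissimilarity dimension leaves a fifth power between its lower and upper bounds. Changing the dimension reduces this to a cube. Any smaller exponent requires witnesses of stretched-exponential size, and no monotone dimension does better than a square.

We have not optimized the logarithmic factors or the dependence on $\epsilon$. Our learners use the minimax theorem, and we make no claim about their running time. Two questions remain. Does the least squares algorithm of~\cite{BDPS} attain the cubic bound in the spectral dimension? And is there a dimension of exponent $2$ with a definition as simple as Definition~\ref{def:sp}?

\begin{thebibliography}{99}\small
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{BHM} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.
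\bibitem{BFJ} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{BDPS} N.~Brukhim, M.~Dud\'ik, A.~Pacchiano and R.~Schapire. A unified model and dimension for interactive estimation. \emph{NeurIPS}, 2023. Numbering as in arXiv:2306.06184.
\bibitem{BPDS} N.~Brukhim, A.~Pacchiano, M.~Dud\'ik and R.~Schapire. On the hardness of bandit learning. \emph{COLT}, 2025. arXiv:2506.14746.
\bibitem{DJW} S.~Droste, T.~Jansen and I.~Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. \emph{Theory Comput. Syst.}, 2006.
\bibitem{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{Fel12} V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{J. Comput. Syst. Sci.}, 2012.
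\bibitem{Fel17} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017. arXiv:1608.02198.
\bibitem{Kea} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 2002.
\bibitem{LB} T.~Lechner and S.~Ben-David. Impossibility of characterizing distribution learning -- a simple solution to a long-standing problem. arXiv:2304.08712, 2023.
\bibitem{Sim} H.~U.~Simon. A characterization of strong learnability in the statistical query model. \emph{STACS}, 2007.
\bibitem{Szo} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. \emph{ALT}, 2009.
\bibitem{Tho} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
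\bibitem{Yan} K.~Yang. New lower bounds for statistical query learning. \emph{J. Comput. Syst. Sci.}, 2005.
\end{thebibliography}

\appendix

\section{Missing proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Useful lemmas}

Throughout, $Q$ is the set of allowed queries, a subset of the unit ball. We repeatedly compare a reward $y\in\{\pm1\}$ of mean $a+\Delta$ with a reference reward of mean $a\in(-1,1)$. The likelihood ratio is $1+\xi$, where $\xi=y\Delta/(1+ya)$. Under the reference law,
\begin{equation}\label{eq:xi}
\E\xi=0,\qquad \E\xi^2=\frac{\Delta^2}{1-a^2},\qquad |\xi|\le\frac{|\Delta|}{1-|a|}.
\end{equation}
The first lemma is a standard second-moment bound.

\begin{lemma}[One level]\label{lem:one}
Fix a prior on $\cH$ and a vector $\mu$ with $\norm\mu<1$. Suppose that $\E\ip q{h^*-\mu}^2\le\iota\,(1-\ip q\mu^2)$ for all $q\in Q$, and that no fixed allowed output is correct with probability more than $1/4$. Then a learner that is correct with probability at least $2/3$ needs $n\ge1/(30\iota)$ queries.
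\end{lemma}

\begin{proof}
Let $P_0$ be the law under which rewards have mean $\ip{q_t}\mu$, so that the transcript is independent of $h^*$. Put $\chi_t=\ip{q_t}{h^*-\mu}^2/(1-\ip{q_t}\mu^2)$. Let $F$ be the event that the output is incorrect and $\sum_t\chi_t\le1/5$. By Markov's inequality, $P_0(F)\ge3/4-5n\iota$.

Let $\Lambda$ be the product of the likelihood ratios over those $t$ with $\chi_1+\dots+\chi_t\le1/5$. This condition is decided before $y_t$ is drawn, so \eqref{eq:xi} gives $\E_0\Lambda=1$ and $\E_0\Lambda^2\le e^{1/5}$. Hence $\E_0(1-\Lambda)_+\le\frac12\sqrt{e^{1/5}-1}<1/4$. On $F$, the variable $\Lambda$ is the full likelihood ratio. Therefore
$1/3\ge\Pr(F)=\E_0[\Lambda\one_F]\ge1/2-5n\iota$.
\end{proof}

The next lemma is the main tool for both Theorem~\ref{thm:hard}(a) and Theorem~\ref{thm:ltg}. It shows that the costs of $L$ levels add up. The vectors $\mu_i$ need not be conditional means.

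\begin{lemma}[Many levels]\label{lem:many}
Let $b,L\ge1$ be integers, let $\eta\in(0,1)$, and set
\begin{equation}\label{eq:params}
\ell=100\ln\frac{2bL}{\eta},\qquad
\lambda=\frac{\eta^2}{1000\,\ell b},\qquad
\beta=\frac{\eta^4}{1000\,\ell^4Lb^2}.
\end{equation}
Let $U_0,\dots,U_L,h^*$ be discrete random variables such that $U_i$ determines $U_{i-1}$. Let $\mu_i$ be a function of $U_i$ with values in the unit ball, and let $A$ be the event that $\norm{\mu_i}\le1-\eta$ for all $i$. Assume:
\begin{enumerate}
\item[(a)] $\E\ip q{\mu_{i+1}-\mu_i}^2\le\lambda$, whenever $i<L$ and $q\in Q$ is a function of $U_i$.
\item[(b)] $\E\ip q{h^*-\mu_{i+g}}^4\le\beta/g$, for the same $i,q$ and every $g\in\{1,2,4,\dots\}$ with $g\le L-i$.
\item[(c)] $\Pr(\hat h\text{ is correct and }A)\le1/1000$, whenever the allowed output $\hat h$ is a function of $U_L$.
\end{enumerate}
Then any learner that is told $U_0$ and makes $n\le bL/2$ queries has $\Pr(\text{correct and }A)\le1/6$.
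\end{lemma}

\begin{proof}
Put $J=\lfloor\log_2L\rfloor+1\le\ell$, $\delta=\eta^2/(5\ell)$, $\bar R=\delta^2/(bJ)$ and $\zeta=e^{1-\ell/2}$.

\textbf{Blocks and charges.} For the analysis, divide the queries into consecutive blocks $0,\dots,L-1$. Block $i$ \emph{overflows} at its query $q_t$ if the sum of $\ip{q_s}{\mu_{i+1}-\mu_i}^2$ over its queries with $s\le t$ exceeds $\delta$. It closes after the query at which it overflows or after its $b$th query, whichever comes first. Queries made after block $L-1$ closes lie in no block. A query $q$ in block $i$ has \emph{charge}
\[
R_i(q)=\sum_{g}g\,\ip q{h^*-\mu_{i+g}}^4\le32L,
\]
where $g$ ranges over the powers of two up to $L-i$. Call a time $t\le n+1$ \emph{clean} if $A$ holds, all queries before $t$ lie in blocks, and their total charge is at most $\bar R$.

\textbf{Reference laws.} Let $g(x)$ be the largest power of two not exceeding $x$. Note that $\sum_{x=1}^L1/g(x)\le J$. For $0\le i\le L$, define a law $P_i$ by changing only the rewards. A query $q$ in a block $j<i$ gets mean $\ip q{\mu_{j+g(i-j)}}$, and every other query gets mean $\ip q{\mu_i}$.

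These rules involve only $\mu_0,\dots,\mu_i$. So under $P_i$, the transcript and the starting time of block $i$ are functions of $U_i$ and independent randomness. Thus (a) and (b) apply under $P_i$ to each of the first $b$ queries from that starting time, and (c) applies to the output under $P_L$.

Let $\Delta_s$ be the true mean of $y_s$ minus its mean under $P_i$. Suppose that $t$ is clean, and that either $q_t$ lies in block $i$, or $t=n+1$ and $i=L$. We claim that
\begin{equation}\label{eq:small}
\sum_{s<t}\Delta_s^2\le5\delta=\eta^2/\ell.
\end{equation}
For a query $q_s$ in block $j<i$, the number $g(i-j)\Delta_s^4$ is a term of its charge. By Cauchy--Schwarz, all these queries together contribute at most $\sqrt{bJ\bar R}=\delta$. For a query $q_s$ in block $i$ with $s<t$, use
\[
\Delta_s^2\le2\ip{q_s}{h^*-\mu_{i+1}}^2+2\ip{q_s}{\mu_{i+1}-\mu_i}^2.
\]
The first terms sum to at most $2\sqrt{b\bar R}\le2\delta$. The second terms sum to at most $2\delta$, since the block has not overflowed before $t$. This proves \eqref{eq:small}.

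\textbf{Change of measure.} Fix $i$ and $t$. Let $X\in[0,M]$ be determined by $U_L$, $h^*$, the learner's random seed and $y_1,\dots,y_{t-1}$. Suppose that $X$ vanishes unless $A$ and \eqref{eq:small} hold. Then
\begin{equation}\label{eq:com}
\E X\le e\,\E_iX+M\zeta.
\end{equation}
To see this, condition on $U_L$, $h^*$ and the seed, with $A$ holding. Let $\Lambda=\prod_{s<t}(1+\xi_s)$ be the likelihood ratio. We have $1+\xi_s\le e^{\xi_s}$, and $|\xi_s|\le|\Delta_s|/\eta$ by \eqref{eq:xi}. Applying Hoeffding's lemma at each step gives
\[
\E_i\Bigl[\Lambda^\ell\exp\Bigl(-\frac{\ell^2}{2\eta^2}\sum_{s<t}\Delta_s^2\Bigr)\Bigr]\le1.
\]
Hence $\E_i[\Lambda^\ell\one\{X>0\}]\le e^{\ell/2}$. Now \eqref{eq:com} follows from $\E X=\E_i[\Lambda X]$ and $\Lambda\le e+e^{1-\ell}\Lambda^\ell$.

\textbf{Three ways to succeed.} If the output is correct and $A$ holds, then one of the following occurs.

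\emph{(i) The event $A$ holds and the total charge exceeds $\bar R$.} Then the queries made at clean times already have total charge above $\bar R$. Apply \eqref{eq:com} to $X=R_i(q_t)\one\{t\text{ is clean and }q_t\text{ lies in block }i\}$. For each $i$, assumption (b) gives $\sum_t\E_iX\le bJ\beta$. By Markov's inequality, this case has probability at most
\[
\frac{eLbJ\beta+32nL^2\zeta}{\bar R}\le\frac{25e}{1000}+\frac{32nL^2\zeta}{\bar R}.
\]

\emph{(ii) The event $A$ holds, the total charge is at most $\bar R$, and some query lies in no block.} Then all $L$ blocks closed within fewer than $bL/2$ queries. So more than $L/2$ of them overflowed, all at clean times. Apply \eqref{eq:com} to $X=\one\{t\text{ is clean and block }i\text{ overflows at }q_t\}$. For each $i$, assumption (a) gives $\sum_t\E_iX\le b\lambda/\delta$. This case therefore has probability at most
\[
\frac{2eb\lambda}{\delta}+2n\zeta=\frac{10e}{1000}+2n\zeta.
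\]

\emph{(iii) Time $n+1$ is clean and the output is correct.} By \eqref{eq:com} with $i=L$ and assumption (c), this has probability at most $e/1000+\zeta$.

Let $z=2bL/\eta\ge2$, so that $\zeta=ez^{-50}$ and $\ell\le100z$. The terms involving $\zeta$ sum to at most $26\ell^3z^4\zeta<1/1000$. The total is below $(36e+1)/1000<1/6$.
\end{proof}

\subsection{The tree classes}

For $2\le k\le r^2$ we define a class $\cT_{k,r}$ indexed by strings $x\in[k]^r$. Put $c_j=\frac2\pi\arcsin\frac j{2r}$ for $0\le j<r$, and $c_r=1$. Let $w_j=c_j-c_{j-1}$. Then $c_{r-1}\le1/3$, and
\begin{equation}\label{eq:w}
\frac1{\pi r}\le w_j\le\frac1r\qquad(1\le j<r).
\end{equation}
A point of the domain is a pair $(j,\omega)$. Here $j\in[r]$ has probability $w_j$, and $\omega=(\omega_u)$ is an independent family of independent uniform signs, one for each nonempty string $u$ of length at most $r$. Set $h_x(j,\omega)=\omega_{x_{\le j}}$. If the longest common prefix of $x$ and $x'$ has length $j$, then $\ip{h_x}{h_{x'}}=c_j$.

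\begin{lemma}\label{lem:tree}
For large $r$ and $2\le k\le r^2$, we have $\mcsq(\cT_{k,r},1/2)=\Omega(kr^3/\ln^2r)$.
\end{lemma}

\begin{proof}
Let $h^*=h_x$ with $x$ uniform. Put $s=\lceil20\log_2r\rceil$, $L=\lfloor r/s\rfloor-1$, $U_i=x_{\le is}$ and $\mu_i=\E[h_x\mid U_i]$. At least $s$ symbols remain after $U_L$. Hence $\norm{\mu_i}^2\le1/3+2^{-s}\le4/9$, so $A$ always holds with $\eta=1/3$. Only $h_x$ itself is a correct output, so assumption (c) of Lemma~\ref{lem:many} holds.

For a Boolean query $q$, let $a(u)=\E_\omega[q(|u|,\omega)\,\omega_u]$. Then $\ip q{h_x}=\sum_jw_ja(x_{\le j})$. By Bessel's inequality, $\sum_{|u|=j}a(u)^2\le1$ for each $j$. Thus, conditionally on $U_i$, for $j>is$,
\[
\E\,a(x_{\le j})^4\le\E\,a(x_{\le j})^2\le k^{-(j-is)}.
\]
By Minkowski's inequality and \eqref{eq:w}, the conditional variance of $\ip q{h_x}$ is at most
\[
\Bigl(\frac1r\sum_{j\ge1}k^{-j/2}+2^{-s/2}\Bigr)^2\le\frac{16}{kr^2}.
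\]
This bounds the left side of (a).

Next, $\ip q{h_x-\mu_{i+g}}=Y-\E[Y\mid U_{i+g}]$, where $Y=\sum_{j>(i+g)s}w_ja(x_{\le j})$. Since $\sum_jw_j=1$, we have $\E Y^4\le2^{-gs}$. So the left side of (b) is at most $16\cdot2^{-gs}\le16r^{-20}/g$.

Take $b=\lfloor c\,kr^2/\ln r\rfloor$ for a small absolute constant $c>0$. Then $b\le r^4$ and $\ell=O(\ln r)$. In \eqref{eq:params} we get $\lambda\ge16/(kr^2)$ and $\beta\ge16r^{-20}$ for large $r$. Lemma~\ref{lem:many} shows that more than $bL/2$ queries are needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\textbf{Part (a).} Take orthonormal vectors $e_u$ indexed by the nonempty binary strings of length at most $r$. Define unit vectors
\[
v_u^\pm=\frac1{\sqrt{2r}}\sum_{j=1}^{|u|-1}e_{u_{\le j}}\;\pm\;\sqrt{1-\frac{|u|-1}{2r}}\;e_u.
\]
Let $f_u^\pm$ be the homogeneous halfspace with normal $v_u^\pm$, under the standard Gaussian distribution. Halfspaces with unit normals $v,v'$ have correlation $\frac2\pi\arcsin(v\cdot v')$. So $\cH=\{f_x^+:|x|=r\}$ has the same Gram matrix as $\cT_{2,r}$. Lemma~\ref{lem:tree} gives both lower bounds, since $m(\cH,1/2)=m(\cT_{2,r},1/2)\ge\mcsq(\cT_{2,r},1/2)$.

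Consider a subclass of size at most $K$, where we may assume $K\le2^r$. Let $\cH^+$ consist of $f_u^+$ and $f_u^-$ for all nonempty prefixes $u$ of its strings, including the strings themselves. Suppose that the target is $f_{u^*}^\sigma\in\cH^+$.

The number $(v_u^+-v_u^-)\cdot v_{u^*}^\sigma$ has absolute value at least $1/\sqrt r$ if $u$ is a prefix of $u^*$, and is zero otherwise. Since $\arcsin$ has slope at least $1$, the mean rewards of $f_u^+$ and $f_u^-$ differ by at least $2/(\pi\sqrt r)$ in the first case. They are equal in the second. So $O(r\ln(1/\delta))$ queries test whether $u$ is a prefix of $u^*$, with error probability $\delta$.

The prefixes and the empty string form a tree with at most $rK+1$ nodes and degree at most $3$. The test for $u$ tells which side of the edge from $u$ to its parent contains $u^*$. Every tree of degree at most $3$ with $N\ge2$ nodes has an edge that leaves at most $3N/4$ nodes on each side: take the edge from a centroid to its largest branch. So $M=O(\ln(rK))=O(r)$ tests locate $u^*$. We give each test error probability $1/(6M)$.

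Finally, $\ip{f_{u^*}^+}{f_{u^*}^-}\le0$. Query $f_{u^*}^+$ three times, and declare $\sigma=+$ if all rewards are $1$. This errs with probability at most $1/8$. The total error probability is below $1/3$, and the number of queries is $O(r\ln r\ln(rK))$.

\textbf{Part (b).} Let $s=\lceil2\log_2r\rceil$. We give two classes indexed by $x\in\{\pm1\}^s$. In both, distinct hypotheses have correlation $(x\cdot x')/(rs)$.

In the first class, the domain has regions $1,\dots,s$, each of probability $1/(rs)$, and $h_x=x_j$ on region $j$. On the rest of the domain the $h_x$ are independent uniform signs. For a Boolean query,
\[
\ip q{h_x}=\frac1{rs}\sum_ja_jx_j+b_x,\qquad\text{where }|a_j|\le1\text{ and }\sum_xb_x^2\le1.
\]
For uniform $x$ this has mean square at most $2/(r^2s)+2/2^s\le4/r^2$. At error $1/2$, only the target itself is a correct output. Lemma~\ref{lem:one} with $\mu=0$ gives $\mcsq\ge r^2/120$.

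For the second class $\cH$, draw $\omega\in\{\pm1\}^s$ uniformly. Given $\omega$, let the $h_x$ be independent signs with means $(x\cdot\omega)/\sqrt{rs}$, which is possible because $s\le r$. The Gram matrix is the same, so $m(\cH,1/2)\ge r^2/120$.

Let $\cH^+=\cH\cup\{\omega_1,\dots,\omega_s\}$. The vector $(\ip{\omega_j}{h^*})_{j\le s}$ equals $x/\sqrt{rs}$ if $h^*=h_x$, and the $j$th standard basis vector if $h^*=\omega_j$. Estimating each coordinate within $1/(3\sqrt{rs})$ identifies the target. This takes $O(rs^2\ln s)$ queries. \qed

\section{Missing proofs of Section~\ref{sec:upper}}\label{app:upper}

For a finite class and a fixed number of queries, there are finitely many deterministic learners with queries and output in the class. By von Neumann's minimax theorem, it therefore suffices to find, for each prior, a learner that is correct with probability $2/3$ under that prior.

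\subsection{Proof of Lemma~\ref{lem:eig}}

Condition on the past. Suppose that the query is $h$, and let $\mu'$ be the new posterior mean. Then
\[
\E[(\mu'-\mu)y]=\E[(h^*-\mu)y]=\E[(h^*-\mu)\ip{h^*}h]=\Sigma h.
\]
Since $|y|=1$, Jensen's inequality gives $\E\norm{\mu'}^2-\norm\mu^2=\E\norm{\mu'-\mu}^2\ge\norm{\Sigma h}^2$. If $h$ is a fresh posterior draw, then
\[
\E\norm{\Sigma h}^2=\tr\bigl(\Sigma^2(\Sigma+\mu\mu^\top)\bigr)\ge\norm\Sigma^3.
\]
So $\norm\mu^2$ is a submartingale in $[0,1]$ whose expected increase is at least $\lambda^3$ in each counted step. \qed

\subsection{Proof of Lemma~\ref{lem:batch}}

Let $h'$ be a fresh draw from the posterior, and put $X=\ip q{h^*-h'}$. By Jensen's inequality it suffices to bound $\E X^4$. Fix $a\in(0,2]$ and let $\theta=\Pr(|X|\ge a)$. We show that
\begin{equation}\label{eq:tail}
\theta a^4=O(\ln t/t).
\end{equation}
We may assume that $\theta\ge\ln t/t$.

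Define $\phi=\operatorname{sign}(X)\one\{|X|\ge a\}$, $w(h)=\E[\phi\mid h^*=h]$ and $u=\E[w(h^*)h^*]$. The function $w$ and the vector $u$ are deterministic, with $|w|\le1$ and $\E w(h^*)^2\le\theta$. The pair $(h^*,h')$ is exchangeable, and swapping it negates $\phi$. Hence $\E[\phi\,(h^*-h')]=2u$. Taking inner products with $q$ and with $u$ gives
\begin{equation}\label{eq:u}
\theta a\le2\norm u,\qquad 2\norm u^2=\E\bigl[\phi\,\ip u{h^*-h'}\bigr].
\end{equation}

Consider the statistic $Z=\frac1t\sum_jw(h_j)y_j$. Given $h^*$, the terms $w(h_j)y_j$ are independent and bounded by $1$, with mean $\ip u{h^*}$ and second moment at most $\theta$. By Bernstein's inequality, $|Z-\ip u{h^*}|=O(\sqrt{\theta\ln t/t})$ except with probability $t^{-2}$. The same is true of $h'$, because $h'$ and $h^*$ have the same joint law with the data. So \eqref{eq:u} yields
\[
\theta^2a^2\le4\norm u^2=O\bigl(\theta\sqrt{\theta\ln t/t}+t^{-2}\bigr)=O\bigl(\theta^{3/2}\sqrt{\ln t/t}\bigr),
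\]
which is \eqref{eq:tail}. Finally,
\[
\E X^4\le\frac1t+\int_{t^{-1/4}}^24a^3\Pr(|X|\ge a)\,da=O(\ln^2t/t).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ltg}}

\textbf{Parameters.} For large absolute constants $C_1,C_2$, set
\[
B=\lceil(n/\epsilon)^{C_1}\rceil,\qquad L=\min\{n,\lfloor\log_BK\rfloor-1\},\qquad b=\lceil2n/L\rceil,\qquad\eta=2\epsilon.
\]
Define $\ell,\lambda,\beta$ by \eqref{eq:params}, and let $t_0=\lceil C_2\ell^2/\beta\rceil$. We take $C$ large enough that $K\ge B^2$. Then $L\ge1$ and $2n\le bL\le3n$. Also $\ell=\Theta(\ln(n/\epsilon))$ and $b=O(1+n\ell/\ln K)$. For every $L\in[1,n]$, both $\lambda$ and $\beta/L$ are at least a fixed negative power of $n/\epsilon$. So we can choose $C_1$ such that
\begin{equation}\label{eq:B}
16/\sqrt B\le\min\{\lambda/2,\;\beta/(2L)\}.
\end{equation}

Fix any prior and run Algorithm~\ref{alg}. By Lemma~\ref{lem:eig} and $\sum_{i\le L}\nu(i)\le L\log_2(2L)$, the expected number of queries is at most
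\[
T:=(2/\lambda)^3+t_0L\log_2(2L)=O\left(\frac{\ell^7}{\epsilon^6}\Bigl(n^2+\Bigl(\frac n{\ln K}\Bigr)^3\Bigr)\right).
\]
In particular, the algorithm terminates almost surely.

\textbf{Moments along the run.} For every $q$ in the unit ball, the while loop ensures that
\begin{equation}\label{eq:m2}
\E[\ip q{h^*-\mu_i}^2\mid U_i]\le\lambda/2,
\quad\text{and hence, for $i<L$,}\quad
\E[\ip q{\mu_{i+1}-\mu_i}^2\mid U_i]\le\lambda/2.
\end{equation}
Now let $g\le L-i$ be a power of two. Some $j\in\{i+1,\dots,i+g\}$ is divisible by $g$, and its batch has size between $gt_0$ and $Lt_0$. Apply Lemma~\ref{lem:batch} to this batch, conditionally on $U_{j-1}$, and let $\mu'$ be the posterior mean after it. With $Y=\ip q{h^*-\mu'}$, we have $\ip q{h^*-\mu_{i+g}}=Y-\E[Y\mid U_{i+g}]$. Subtracting a conditional expectation multiplies a fourth moment by at most $16$. Since $\ln(Lt_0)\le\ln C_2+O(\ell)$, a large enough $C_2$ gives
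\begin{equation}\label{eq:m4}
\E[\ip q{h^*-\mu_{i+g}}^4\mid U_i]=O\Bigl(\frac{\ln^2(Lt_0)}{gt_0}\Bigr)\le\frac\beta{2g}.
\end{equation}

\textbf{Extracting a subclass.} Build a random labelled tree as follows. The root is labelled by a draw of $U_0$. A node at depth $i<L$ has $B$ children, labelled by independent draws of $U_{i+1}$ given the node's label. A node at depth $L$ has $B$ leaves, labelled by independent draws of $h^*$ given the node's label. The leaf labels form a subclass $\cH'$ with $|\cH'|\le B^{L+1}\le K$.

Walk from the root to a uniformly random leaf, and take its label as the target. The labels on this path have the same joint law as $(U_0,\dots,U_L,h^*)$, so we keep these names and the vectors $\mu_i$. Let $V_i$ consist of the entire labelled tree and the first $i$ steps of the walk. We check that Lemma~\ref{lem:many} applies to $V_0,\dots,V_L$, with queries and outputs in the unit ball.

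Let $F$ be one of the tensors $(h^*-\mu_i)^{\otimes2}$, $(\mu_{i+1}-\mu_i)^{\otimes2}$ or $(h^*-\mu_{i+g})^{\otimes4}$. Its Hilbert--Schmidt norm is at most $16$. The tensor $\E[F\mid V_i]$ is an average of $B$ terms, one for each child of the current node. Given that node's label $U_i$, these terms are independent with mean $\E[F\mid U_i]$. Therefore
\[
\E\bigl\|\E[F\mid V_i]-\E[F\mid U_i]\bigr\|_{\mathrm{HS}}\le16/\sqrt B.
\]
Pair the tensors with $q^{\otimes2}$ or $q^{\otimes4}$, where $q$ is any function of $V_i$ in the unit ball. Together with \eqref{eq:B}, \eqref{eq:m2} and \eqref{eq:m4}, this gives assumptions (a) and (b).

It also gives $\E\ip{\hat h}{h^*-\mu_L}^2\le\lambda$ for any output $\hat h$ that is a function of $V_L$. On $A$, a correct output satisfies $\ip{\hat h}{h^*-\mu_L}\ge\epsilon$. Since $\lambda/\epsilon^2\le1/1000$, assumption (c) follows.

A learner that is told $V_0$ knows $\cH'$. By the hypothesis of the theorem, it can be correct with probability $2/3$ using $n\le bL/2$ queries. Lemma~\ref{lem:many} now gives $\Pr(A)\le1/3+1/6=1/2$. The event $A$ depends only on the labels along the path. So under every prior, Algorithm~\ref{alg} reaches some $\norm{\mu_i}>1-2\epsilon$ with probability at least $1/2$.

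\textbf{The learner.} Run the algorithm up to three times, each time starting from the current posterior. As soon as some $\norm{\mu_i}>1-2\epsilon$, output a draw from the posterior. Its expected error is $1-\norm{\mu_i}^2<4\epsilon$, so the error exceeds $40\epsilon$ with probability at most $1/10$. Stop in any case before exceeding $30T$ queries. The probability of failure is at most $1/8+1/10+1/10<1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Lower bounds.} For the classes of Theorem~\ref{thm:hard}(b), any dimension has $\dim(\cH)\le\dim(\cH^+)=O(r\ln^3r)$. On the other hand, $m(\cH,40\epsilon)=\Omega(r^2)$. So the exponent is at least $2$.

Now let $\dim$ be $\gamma$-local with $\gamma<1/3$. Take $\cH$ from Theorem~\ref{thm:hard}(a), and put $d=\dim(\cH)+2$. Apply that theorem to a witness, for which $\ln K=O(d^\gamma\ln d)$. Then
\[
d\le\dim(\cH^+)+2=O\bigl(r\ln r\,(\ln r+d^\gamma\ln d)\bigr),
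\]
so $d\le r^{1/(1-\gamma)+o(1)}$. Since $m(\cH,40\epsilon)\ge r^{3-o(1)}$, the exponent is at least $3(1-\gamma)$.

For $\mcsq$, the same bounds on $\dim(\cH)$ hold because $\mcsq\le m$. If the dimension depends only on the Gram matrix, they transfer to the classes with the same Gram matrix that are hard for $\mcsq$.

\textbf{Upper bound.} Let $K(n)=\lceil((n+2)/\epsilon)^C\exp((n+2)^\gamma)\rceil$, with $C$ from Theorem~\ref{thm:ltg}. Define $\dim(\cH)$ as the largest integer $n\ge0$ such that some $\cH'\subseteq\cH$ with $|\cH'|\le K(n)$ has $\mball(\cH',\epsilon)\ge n$.

This map is monotone, depends only on the Gram matrix, and is at most $\mball(\cH,\epsilon)$. The subclass $\cH'$ is a witness, so the map is a $\gamma$-local dimension. By maximality, the hypothesis of Theorem~\ref{thm:ltg} holds with $n=\dim(\cH)+2$ and $K=K(n)$. Hence
$\mcsq(\cH,40\epsilon)\le m(\cH,40\epsilon)=O\bigl((n^2+n^{3-3\gamma})\ln^7n\bigr)$. \qed

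\section{Missing proofs of Section~\ref{sec:explicit}}\label{app:explicit}

\subsection{Proof of Theorem~\ref{thm:sp}}

\textbf{Lower bound.} The uniform prior on a witnessing sequence has $\norm\Sigma\le4/d$ and $\norm\mu^2\le1-4\epsilon$, so $\norm\mu\le1-2\epsilon$. A correct output satisfies $\ip{\hat h}{h^*-\mu}\ge\epsilon$. For fixed $\hat h$ this has probability at most $4/(d\epsilon^2)\le1/4$. Lemma~\ref{lem:one} applies with $\iota=1/(\epsilon d)$.

\textbf{Upper bound.} Let $N=\max\{d+1,\lceil\epsilon^{-2}\rceil\}$. We claim that every distribution on $\cH$ with $\tr\Sigma\ge8\epsilon$ has $\norm\Sigma>1/N$.

Given the claim, query fresh posterior draws until $\tr\Sigma<8\epsilon$, and then output a posterior draw. By Lemma~\ref{lem:eig}, this takes more than $8N^3$ queries with probability at most $1/8$. The error exceeds $40\epsilon$ with probability at most $1/5$. Since $1/8+1/5<1/3$, the minimax theorem gives the result.

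To prove the claim, suppose that $\tr\Sigma\ge8\epsilon$ and $\norm\Sigma\le1/N$. We select $N$ vectors $x_i=h_i-\mu$ by the barrier method of~\cite{BSS}. We maintain the sum $S=\sum_ix_ix_i^\top$ and a number $u$ such that
\[
S\prec uI\qquad\text{and}\qquad\Phi(u,S):=\tr\bigl(\Sigma(uI-S)^{-1}\bigr)\le1/2.
\]
This holds initially with $S=0$ and $u=2$.

For one step, put $u'=u+2/N$, $R=(uI-S)^{-1}$ and $R'=(u'I-S)^{-1}$. Then
\[
\Gamma:=\Phi(u,S)-\Phi(u',S)=\tfrac2N\tr(\Sigma RR')\ge\tfrac2N\tr(R'\Sigma R')>0.
\]
For $x=h-\mu$ with $h$ drawn from the distribution, we have $\E[x^\top R'\Sigma R'x]\le\frac1N\tr(R'\Sigma R')\le\Gamma/2$. Also $\E[x^\top R'x]=\Phi(u',S)<1/2$. So some $x$ satisfies
\[
x^\top R'\Sigma R'x/\Gamma+x^\top R'x<1.
\]
For this $x$ we have $S+xx^\top\prec u'I$. By the Sherman--Morrison formula,
\[
\Phi(u',S+xx^\top)=\Phi(u',S)+\frac{x^\top R'\Sigma R'x}{1-x^\top R'x}\le\Phi(u,S).
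\]
Thus the invariant is preserved.

After $N$ steps $u=4$, so $\norm{\sum_ia_ix_i}^2\le4\sum_ia_i^2$ for all real $a_i$. For $\sum_ia_i=0$, this is the second condition of Definition~\ref{def:sp}. For $a_i=1/N$, it shows that the average $\bar h$ of the $h_i$ is within $2/\sqrt N\le2\epsilon$ of $\mu$. Hence $\norm{\bar h}^2\le\norm\mu^2+4\epsilon\le1-4\epsilon$. So $\dsp(\cH,4\epsilon)\ge N>d$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:old}}

\textbf{Part (a).} Suppose that $k\ge4$ hypotheses have pairwise correlations below $1-2\epsilon$ and within $\tau$ of a common value $c$. We may take $c\in[-1,1]$. We show that
\begin{equation}\label{eq:clique}
\mcsq(\cH,\epsilon)\ge\frac1{240(\tau+1/k)}.
\end{equation}
Use the uniform prior on these hypotheses. On Boolean functions, $1-\ip\cdot\cdot$ satisfies the triangle inequality, so an output is correct for at most one of them.

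Their Gram matrix is $(1-c)I+c\one\one^\top+E$ with $|E_{ij}|\le\tau$. Restricting it to zero-sum vectors gives $\norm\Sigma\le2/k+\tau$. The numbers $1-\ip\mu{h_i}$ are nonnegative, have mean $v=1-\norm\mu^2$, and lie in an interval of length $2\tau$. So their variance $\mu^\top\Sigma\mu$ is at most $2\tau v$.

Let $q$ be a query. After a change of sign, we may assume that $a=\ip q\mu\ge0$. Then $v\le1-a^2$ and $\norm{q-\mu}^2\le2(1-a)\le2(1-a^2)$. Therefore
\[
q^\top\Sigma q\le2\mu^\top\Sigma\mu+2\norm\Sigma\norm{q-\mu}^2\le8(\tau+1/k)(1-a^2).
\]
Lemma~\ref{lem:one} gives \eqref{eq:clique}. For the first claim, take $k=\dsq$ and $\tau=1/(2k)$. For the second, take $k=\drho$ and $\tau=3\epsilon/\sqrt k$, which is less than $\epsilon$ when $k\ge10$.

\textbf{Part (b).} The class $\cH^+$ of Theorem~\ref{thm:hard}(b) contains at least $r^2$ hypotheses with pairwise correlations in $[-1/r,1/r]$. So it has $\dsq\ge\lfloor r/2\rfloor$ and $\drho\ge\lfloor9\epsilon^2r^2\rfloor$.

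\textbf{Part (c), lower bounds.} Consider distinct members of $\cT_{k,r}$ whose correlations lie in an interval shorter than $1/(\pi r)$. By \eqref{eq:w}, all pairs have the same common-prefix length. So the strings share a prefix and have distinct symbols in the next position, and there are at most $k$ of them.

Hence $\dsq(\cT_{r,r},3\epsilon)\le4r$ and $\drho(\cT_{r^2,r},3\epsilon)\le r^2$. By Lemma~\ref{lem:tree}, these classes need $\Omega(r^4/\ln^2r)$ and $\Omega(r^5/\ln^2r)$ queries, respectively.

\textbf{Part (c), upper bounds.} Let $\tau,\theta\in(0,1)$. Suppose that no sequence of $k$ hypotheses has all its pairwise correlations within $\tau$ of a value $c\le1-\theta$.

In round $t$, pick $h_t\in\cH$ with $|\ip{h_i}{h_t}-\hat c_i|\le\tau$ for all $i<t$. Estimate $\ip{h_t}{h^*}$ within $\tau/2$ by repeated queries, and round the estimate to the nearest multiple $\hat c_t$ of $\tau$. Output $h_t$ if $\hat c_t>1-\theta$.

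While the estimates are accurate, $h^*$ is an eligible choice, and an output has error at most $\theta+\tau$. No value $\hat c_t\le1-\theta$ can occur $k$ times, so there are $O(k/\tau)$ rounds. Hoeffding's inequality and a union bound give
\[
m(\cH,\theta+\tau)=O\bigl(k\tau^{-3}\ln(2k/\tau)\bigr).
\]
For the dissimilarity dimension, take $k=\drho+1$, $\tau=3\epsilon/\sqrt k$ and $\theta=3\epsilon$. This gives $\tilde O(\drho^{5/2})$ queries.

For the strong SQ dimension, take $k=\max\{\dsq+1,\lceil1/\epsilon\rceil\}$, $\tau=1/(2k)$ and $\theta=4\epsilon$. A sequence as above would have correlations at most $1-3\epsilon$, lying in an interval of length $1/k$. Their average is at least $-1/(k-1)$, because a Gram matrix is positive semidefinite, so each is at least $-1/2$. The sequence would then show that $\dsq\ge k$, which is false. This gives $\tilde O(\dsq^4)$ queries. \qed

\end{document}
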